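# A Nearly Minimax Approach for Learning with Unknown Class-Conditional Label Noise Using Few Clean Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with $c$ classes from $n$ noisy and $m$ clean examples. The noise is class-conditional, and its transition matrix is unknown. We assume that the matrix is invertible and that the rows of its inverse have Euclidean norm at most $\kappa$, where $\kappa\ge3$. The class distributions are arbitrary. For every hypothesis class of finite Natarajan dimension $d\ge2$, we prove that the minimax excess risk is, up to logarithmic factors,

$$\min\Big\{1,\ \sqrt{\frac{\min(c,d)}{m}+\frac{d}{m+n/\kappa^2}}\Big\}.$$

In particular, given enough noisy data, $O(c/\varepsilon^2)$ clean examples suffice for expected excess risk $\varepsilon$. This number does not depend on the hypothesis class or the noise level, and it is optimal up to a constant when $d\ge c$. The upper bound comes from a mixture estimator that needs no anchor points, no linear independence and no consistent estimate of a conditional probability. Our results concern sample size; the estimator is not computationally efficient.

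## 1. Introduction

Mixture proportion estimation (MPE) is often a step toward training a classifier. Under class-conditional label noise, each noisy class is a mixture of the clean classes. If the transition matrix is known, the loss can be corrected and the noisy data can be used for training [2, 3, 4]. If it is unknown, the noisy distribution generally does not even determine the Bayes classifier [5].

One remedy is to restrict the class distributions, for example by irreducibility or anchor points [6, 7]. Yu et al. [1] proposed to collect a few examples from every clean class instead. Linear independence of the classes then identifies the proportions. They sought a guarantee that does not depend on the data distribution, and they observed in experiments that few clean examples are enough.

Their analysis leaves open how many clean examples are needed to learn. It bounds a kernel discrepancy, and converting this into a bound on the proportions costs an inverse eigenvalue that can be arbitrarily large. The later guarantees reviewed in Section 2 involve a similar conditioning factor or the error of an estimated noisy posterior. The posterior cannot be estimated at a distribution-free rate [15].

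We determine the trade-off between clean and noisy examples for invertible class-conditional noise, up to logarithms (Theorem 2). It has three consequences.

1. An expected excess risk of $\varepsilon$ is attainable with $O(c/\varepsilon^2)$ clean examples and $\tilde O(\kappa^2(c+d)/\varepsilon^2)$ noisy ones. Both counts are linear in $c$ for fixed $\kappa$, up to logarithms, although the matrix has $c(c-1)$ free parameters.
2. If $d\ge c$, no amount of noisy data reduces the order of the clean sample size.
3. If $d\le c$, noisy data with an unknown matrix improve the worst-case rate by at most logarithmic factors.

The upper bound follows from a guarantee for arbitrary label noise, which includes an explicit approximation term (Theorem 1). Our method uses the noisy data to construct $c$ features, and uses the clean data only for a least-squares fit on them. The features need not be close to the noisy posterior. It is enough that their residuals are nearly uncorrelated with the hypotheses and with the features themselves.

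## 2. Related Work

### 2.1. Mixture proportion estimation

Without clean data, the transition matrix is usually identified through irreducibility [6], anchor points [3, 7] or sufficiently scattered posteriors [8]. With samples from the components, one can match kernel means [1, 9] or confusion matrices [10]. The resulting bounds on the proportions deteriorate as the embedded components approach linear dependence. We measure the error through the risks of classifiers, and our bound holds even when the proportions are not identifiable.

### 2.2. Learning with a small clean sample

Hendrycks et al. [11] estimate the transition matrix by averaging a noisy-label predictor over clean examples. Hiranandani et al. [12] fit example weights by evaluating probing classifiers on a clean sample. Their clean-sample error is free of the complexity of the hypothesis class, but it depends on the conditioning of the probes. Their risk bound also contains the $L_1$ error of a noisy-posterior estimate. Zhu et al. [14] treat binary problems, including instance-dependent noise, using a margin condition and uniform estimates of the noisy posterior.

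The closest idea is due to Lee et al. [13]. They observe that, under conditional independence and a rank condition, the clean posterior is linear in the regression function of an auxiliary target. Given that function, and a sub-Gaussian condition, a linear fit has squared error $\tilde O(c/m)$. We attain the clean-sample rate $c/m$ without learning that function, use a nearly optimal number of noisy examples, and prove a matching lower bound.

### 2.3. Forecasting

Our features are built by defensive forecasting [16, 17]. The properties we require are variance-sensitive forms of multiaccuracy and low-degree calibration [18, 19]. Online forecasts were used to obtain near-optimal sample sizes for omniprediction in [20]. To pass from vector tests to matrix tests, we use Gaussian rounding, as in the logarithmic form of Grothendieck's inequality [21]. This step keeps $c^2$ out of the noisy sample size.

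## 3. MPE without the Linear Independence Assumption

Let $(X,Y,Z)$ be an instance, its clean label and its noisy label, with $Y,Z\in[c]$ and $c\ge2$. We observe $n\ge3$ copies of $(X,Z)$ and $m\ge1$ copies of $(X,Y)$, all independent.

Let $\mathcal H$ be a class of maps $\mathcal X\to[c]$ satisfying the usual measurability conditions. Write $R(h)=P(h(X)\ne Y)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. The Natarajan dimension $d$ is the largest number of points, each given two distinct labels, on which $\mathcal H$ realizes every choice between those labels. We assume $2\le d<\infty$.

We denote the Euclidean norm by $|\cdot|$, the standard basis by $e_1,\dots,e_c$, and the probability simplex by $\mathbb S$. The letter $C$ denotes universal constants, and $\mathbf E$ is expectation over the samples.

### 3.1. Correction matrices

The clean and noisy posteriors are $\eta(x)=\mathbb E[e_Y\mid X=x]$ and $\tilde\eta(x)=\mathbb E[e_Z\mid X=x]$.

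**Definition 1 (Class-Conditional Noise).** *The noise is class-conditional with transition matrix $Q$ if $P(Z=j\mid X,Y=i)=Q_{ij}$.*

In this case $\tilde\eta=Q^\top\eta$. If $Q$ is invertible, then $A=Q^{-\top}$ expresses the clean classes as signed mixtures of the noisy ones:

$$P(X\in\cdot\,,Y=i)=\sum_jA_{ij}\,P(X\in\cdot\,,Z=j).$$

We estimate these signed proportions directly, since they are the coefficients of the corrected loss.

**Definition 2 (Correction Norm).** *For a matrix $A$, let $\|A\|=\max_j|Ae_j|$. For invertible $Q$, let $\kappa(Q)=\|Q^{-\top}\|$.*

Thus $\kappa(Q)$ is the largest length of a corrected one-hot label. It is at most the reciprocal of the least singular value of $Q$, and it does not involve the class distributions.

### 3.2. MPE model

Split the noisy sample into three parts of size $N=\lfloor n/3\rfloor$. For a sufficiently large universal constant $C_0$, put

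$$\rho=C_0\,\frac{(c+d)\log(2c)\log(cn)}{n}.$$

**Finite cover.** Let $\mathcal H_0\subseteq\mathcal H$ contain one representative of each labeling that $\mathcal H$ induces on the first part. Write $h^\circ$ for the representative of $h$.

**Features.** Let $\mathcal F$ consist of the following maps $\mathcal X\times\mathbb S\to\mathbb R^c$:

$$f(x,g)=g,\qquad f(x,g)=e_{h(x)},\qquad f(x,g)=e_{h(x)}-e_{h'(x)}\qquad(h,h'\in\mathcal H_0).$$

A *test* is a map $\psi(x,g)=\langle b,f(x,g)\rangle\,s$, indexed by

$$f\in\mathcal F,\qquad s\in\{-1,1\}^c,\qquad b\in\{j/(8n):j=-n,\dots,n\}^c.$$

Give each test the weight $w_0(\psi)=1$, and process the second part $(X_t,Z_t)_{t\le N}$ in order. At step $t$, set $F_t(x,g)=\sum_\psi w_{t-1}(\psi)\psi(x,g)$. For every $x$, choose $g_t(x)\in\mathbb S$ such that

$$\langle F_t(x,g_t(x)),\,p-g_t(x)\rangle\le0\quad\text{for all }p\in\mathbb S.\tag{1}$$

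Such a point exists by Brouwer's theorem, applied to the map that sends $g$ to the Euclidean projection of $g+F_t(x,g)$ onto $\mathbb S$. Only finitely many choices are needed, because $F_t$ depends on $x$ through $(h(x))_{h\in\mathcal H_0}$. Then update

$$w_t(\psi)=w_{t-1}(\psi)(1+\xi_t(\psi)),\qquad \xi_t(\psi)=\langle\psi(X_t,g_t(X_t)),\,e_{Z_t}-g_t(X_t)\rangle.$$

The feature vector is $G=g_\tau(X)$, where $\tau$ is independent and uniform on $[N]$. With the samples fixed, we use three averages:

- $\mathbb E$ averages over a fresh $(X,Y,Z,\tau)$;
- $\hat{\mathbb E}$ averages over the third noisy part and all values of $\tau$;
- $\bar{\mathbb E}$ averages over the clean sample and all values of $\tau$.

**Proportions.** Solve the convex problem

$$\hat A\in\arg\min_{A\in\mathbb R^{c\times c}}\ \hat{\mathbb E}|AG|^2-2\,\bar{\mathbb E}\langle e_Y,AG\rangle+9\rho\|A\|^2.\tag{2}$$

The penalty ensures that a minimizer exists. This objective takes the place of the kernel objective in [1], and it is the only step that uses clean data.

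**Classifier.** Let $\hat h$ minimize over $\mathcal H_0$ the backward-corrected risk [2, 3]

$$\hat R(h)=1-\hat{\mathbb E}\langle\hat Ae_Z,e_{h^\circ(X)}\rangle.$$

No step requires knowledge of $Q$, $\kappa(Q)$ or $R^*$.

### 3.3. Theoretical analysis

For an arbitrary law of $(X,Y,Z)$, define

$$\Lambda=\frac cm+\min_A\Big\{\mathbb E|\eta(X)-A\tilde\eta(X)|^2+\rho\,(1+\|A\|^2)\Big\}.$$

Under invertible class-conditional noise, the choice $A=Q^{-\top}$ gives

$$\Lambda\le c/m+\rho\,(1+\kappa(Q)^2).\tag{3}$$

**Theorem 1.** *For any law of $(X,Y,Z)$, there is a random variable $\Gamma\ge0$ with $\mathbf E[\Gamma^2\mid\text{noisy sample}]\le C\Lambda$ such that, with probability at least $1-1/n$, all $h,h'\in\mathcal H$ satisfy*

$$\sum_{j=1}^c\Big|\mathbb E\big[(\hat Ae_Z-e_Y)\mathbf 1\{h(X)=j\}\big]\Big|\le\Gamma+\Gamma^2,\tag{4}$$

$$\big|\hat R(h)-\hat R(h')-R(h)+R(h')\big|\le\Gamma\sqrt{P(h(X)\ne h'(X))}+\Gamma^2.\tag{5}$$

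*Moreover,*

$$\mathbf ER(\hat h)-R^*\le C\big(\sqrt{R^*\Lambda}+\Lambda\big).\tag{6}$$

The proof is in Supplement A.

**Remark 1.** Inequality (4) says that one estimated matrix corrects the confusion matrices of all hypotheses at once. The clean sample enters $\Lambda$ only through $c/m$, with no logarithm and no condition number.

**Remark 2.** In [1], clean examples are drawn from each component separately. Theorem 1 also covers this scheme if the class priors $\pi_j$ are known and class $j$ contributes at least $\pi_jm$ examples (see Lemma 4). With balanced classes, invertible class-conditional noise and enough noisy data, $O(1/\varepsilon^2)$ examples per class therefore suffice, however many classes there are.

## 4. Applications

### 4.1. Learning with label noise

Let $\mathcal P(\kappa,L)$ be the set of laws with invertible class-conditional noise, $\kappa(Q)\le\kappa$ and $R^*\le L$. The case $L=1$ places no restriction on $(X,Y)$. Define

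$$\mathcal E=\inf_{\text{learners}}\ \sup_{\mathcal P(\kappa,L)}\big(\mathbf ER(\hat h)-R^*\big),\qquad \Delta=\frac{\min(c,d)}m+\frac d{m+n/\kappa^2}.$$

Learners may be randomized and may output classifiers outside $\mathcal H$.

**Theorem 2.** *Let $\mathcal H$ be any class of Natarajan dimension $2\le d<\infty$. Let $\kappa\ge3$, $L\in(0,1]$ and $\ell=\log(2c)\log(c(n+m))$. Then*

$$\frac1{230}\min\big\{L,\sqrt{L\Delta}\big\}\ \le\ \mathcal E\ \le\ C\big(\sqrt{L\ell\Delta}+\ell\Delta\big).$$

*The lower bound holds even if each clean example also reveals its noisy label. If $d\ge c$ and $\kappa^2\rho\le c/m\le L$, then $\mathcal E$ is within universal constant factors of $\sqrt{Lc/m}$.*

*Proof.* The lower bound is proved in Supplement B.

For the upper bound, suppose first that $d\le c$ or $n/\kappa^2\le m$. Then $\Delta\ge d/(2m)$, and we minimize the empirical risk on the clean sample alone. The standard relative-deviation bound [24, Section 5.1], with the growth bound in Lemma 1, gives expected excess risk at most $C(\sqrt{R^*v}+v)$ for $v=d\log(cm)/m$. This suffices.

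Otherwise $d>c$ and $\Delta\ge c/m+\kappa^2d/(2n)$. By (3) we have $\Lambda\le C\ell\Delta$, and (6) applies.

Under the conditions of the last statement, $\Lambda\le3c/m$ and $\Delta\ge c/m$. So (6) and the lower bound agree up to a constant. □

**Remark 3.** The bounds match up to logarithms whenever $\Delta\le L$. We do not claim sharpness for smaller $L$, which includes the realizable case. The second term of $\Delta$ is necessary even for a fixed, known $Q$. The first term is the cost of not knowing $Q$, and it is necessary even if the law of $(X,Z)$ is given exactly.

### 4.2. Estimating the inverse transition matrix

Linear independence becomes relevant when the matrix itself is wanted.

**Corollary 1.** *Suppose that the noise is class-conditional with invertible $Q$. Suppose also that, for some $h\in\mathcal H$, the matrix $\mathbb E[e_Ze_{h(X)}^\top]$ has least singular value $\gamma>0$. Then, with probability at least $1-1/n$,*

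$$\|\hat A-Q^{-\top}\|_F\le(\Gamma+\Gamma^2)/\gamma.$$

*Proof.* The vectors in (4) are the columns of $(\hat A-Q^{-\top})\mathbb E[e_Ze_{h(X)}^\top]$. The sum of their lengths is at least the Frobenius norm of this matrix, which is at least $\gamma\|\hat A-Q^{-\top}\|_F$. □

Such an $h$ exists only if the class distributions are linearly independent. The estimator does not need to know $h$, and the risk bounds do not involve $\gamma$.

## 5. Conclusion

For invertible class-conditional noise, we have determined the minimax trade-off between clean and noisy examples up to logarithms. When $d\ge c$ and noisy data are plentiful, the noisy sample accounts for the complexity of the hypothesis class and the strength of the noise. The clean sample size is then $\Theta(c/\varepsilon^2)$. Our construction maintains exponentially many tests and computes fixed points. It remains open whether the same trade-off can be attained in polynomial time with an empirical risk minimization oracle.

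## Supplementary Material

### A. Proof of Theorem 1

**Lemma 1.** *We have $|\mathcal H_0|\le(Nc^2)^d$. With probability at least $1-1/(3n)$, every $h\in\mathcal H$ satisfies $P(h\ne h^\circ)\le\rho$.*

*Proof.* By Natarajan's lemma [22, Lemma 29.4], $\mathcal H$ induces at most $(kc^2)^d$ labelings on $k$ points.

The $\varepsilon$-net bound [23] states the following for a family of sets with growth function $\Pi$. If $N\ge8/\rho$, the probability that a set of mass above $\rho$ contains none of $N$ sample points is at most $2\Pi(2N)2^{-\rho N/2}$. Apply it to the sets $\{h\ne h'\}$, for which $\Pi(2N)\le(2Nc^2)^{2d}$, and take $C_0$ large. □

Condition on the first part. Let $K$ be the number of tests, and put

$$\nu=\frac{2\log(6nK)}N+\frac2n.$$

Since $K\le3\cdot2^c(2n+1)^c(Nc^2)^{2d}$, a large enough $C_0$ ensures

$$\rho\ge144\,\nu\log(2c).\tag{7}$$

**Lemma 2.** *With probability at least $1-2/(3n)$, the following holds for every $f\in\mathcal F$, where $V=f(X,G)$. Each of the matrices*

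$$M=\mathbb E[(e_Z-G)V^\top],\qquad M=(\hat{\mathbb E}-\mathbb E)[GV^\top],\qquad M=(\hat{\mathbb E}-\mathbb E)[e_ZV^\top]$$

*satisfies*

$$s^\top Mb\le8\,\mathbb E\langle b,V\rangle^2+\nu\qquad\text{whenever }\|s\|_\infty\le1,\ \|b\|_\infty\le\tfrac18.\tag{8}$$

*Proof.* Every $f\in\mathcal F$ has $\|f\|_1\le2$. Hence $|\langle b,f\rangle|\le1/4$ and $|\xi_t|\le1/2$, so the weights are positive. By (1) with $p=e_{Z_t}$, their sum never increases. Therefore $w_N(\psi)\le K$ for every test.

Fix a test, and let $\mathbb E_t$ denote expectation given the data before step $t$. For $|\xi|\le1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. It follows that

$$w_t(\psi)^{-1}\exp\Big(\sum_{i\le t}\big(\mathbb E_i\xi_i-2\,\mathbb E_i\xi_i^2\big)\Big)$$

is a nonnegative supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-1/(3n)$, every test satisfies

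$$\sum_{t\le N}\big(\mathbb E_t\xi_t-2\,\mathbb E_t\xi_t^2\big)\le\log(3nK)+\log K.$$

For the first matrix, $N^{-1}\sum_t\mathbb E_t\xi_t=s^\top Mb$ and $N^{-1}\sum_t\mathbb E_t\xi_t^2\le4\,\mathbb E\langle b,V\rangle^2$. This proves (8) for sign vectors $s$ and grid points $b$, with $\nu-2/n$ in place of $\nu$.

For the other two matrices, condition also on the second part. Let $U$ be $G$ or $e_Z$, and let $\zeta$ be the average over $\tau$ of $\langle s,U\rangle\langle b,V\rangle$. Then $|\zeta|\le1/4$ and $\mathbb E\zeta^2\le\mathbb E\langle b,V\rangle^2$. Since $\mathbb Ee^\zeta\le\exp(\mathbb E\zeta+\mathbb E\zeta^2)$, Markov's inequality gives

$$(\hat{\mathbb E}-\mathbb E)\zeta\le\mathbb E\langle b,V\rangle^2+\log(6nK)/N$$

except with probability $1/(6nK)$. Take a union bound over the $2K$ choices.

Finally, rounding $b$ to the grid changes $\langle b,V\rangle$ by at most $1/(4n)$. This changes the left side of (8) by at most $1/(2n)$ and the right side by at most $1/n$. Linearity extends the inequality from sign vectors to all $\|s\|_\infty\le1$. □

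The next lemma turns these bounds for vectors into bounds for matrices.

**Lemma 3.** *If $M$ and $V$ satisfy (8), then for all $A,B\in\mathbb R^{c\times c}$,*

$$|\operatorname{tr}(AMB^\top)|\le\sqrt\rho\,\|A\|\Big(\sqrt{\mathbb E|BV|^2}+\sqrt\rho\,\|B\|\Big).\tag{9}$$

*Proof.* Take nonzero $s,b\in\mathbb R^c$, and put $v=\mathbb E\langle b,V\rangle^2$. Apply (8) to $s/\|s\|_\infty$ and $\lambda b$, where $\lambda=\min\{\sqrt{\nu/(8v)},\,1/(8\|b\|_\infty)\}$. This gives

$$s^\top Mb\le\|s\|_\infty(8\lambda v+\nu/\lambda)\le\|s\|_\infty\big(6\sqrt{\nu v}+8\nu\|b\|_\infty\big).\tag{10}$$

The final bound is trivial if $s$ or $b$ is zero.

Let $\omega$ be a standard Gaussian vector, and take $s=A^\top\omega$ and $b=B^\top\omega$. Then

$$\mathbb E_\omega[s^\top Mb]=\operatorname{tr}(AMB^\top),\qquad \mathbb E_\omega v=\mathbb E|BV|^2.$$

Assume $A\neq0$. Each $s_j$ is centered Gaussian with variance at most $\|A\|^2$, so $\mathbb E_\omega\exp(s_j^2/(4\|A\|^2))\le\sqrt2$. Jensen's inequality gives $\mathbb E_\omega\|s\|_\infty^2\le4\log(2c)\|A\|^2$, and the same holds for $b$ and $B$. Average (10), and apply the Cauchy–Schwarz inequality and (7). Replacing $A$ by $-A$ gives the absolute value. □

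We use (9) through the identity $\operatorname{tr}(AUV^\top B^\top)=\langle AU,BV\rangle$.

**Lemma 4.** *There is a random variable $W\ge0$ with $\mathbf E[W^2\mid\text{noisy sample}]\le c/m$ such that, almost surely, every matrix $B$ satisfies*

$$|(\bar{\mathbb E}-\mathbb E)\langle e_Y,BG\rangle|\le W\sqrt{\mathbb E|BG|^2}.$$

*Proof.* Let $\Sigma=\mathbb E[GG^\top]$, with pseudoinverse $\Sigma^+$, and set

$$W=\big\|(\bar{\mathbb E}-\mathbb E)[e_YG^\top](\Sigma^+)^{1/2}\big\|_F.$$

Almost surely $G$ lies in the range of $\Sigma$. Since $\|B\Sigma^{1/2}\|_F^2=\mathbb E|BG|^2$, the claimed inequality is Cauchy–Schwarz. Independence of the clean examples, with Jensen's inequality for the average over $\tau$, gives

$$\mathbf E[W^2\mid\text{noisy sample}]\le\mathbb E[G^\top\Sigma^+G]/m=\operatorname{rank}(\Sigma)/m\le c/m.$$

For the scheme in Remark 2, let $\bar{\mathbb E}$ be the $\pi$-weighted mean of the class averages. With $m_j\ge\pi_jm$ examples in class $j$, the bound becomes $\sum_{j:\pi_j>0}\pi_j^2\,\mathbb E[G^\top\Sigma^+G\mid Y=j]/m_j\le c/m$. □

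*Proof of Theorem 1.* We work on the events of Lemmas 1 and 2, which together have probability at least $1-1/n$. Let $A$ attain the minimum in $\Lambda$, and put $B=\hat A-A$. Define nonnegative numbers by

$$\alpha^2=\mathbb E|\eta-A\tilde\eta|^2,\quad\beta^2=\mathbb E|BG|^2,\quad a=\sqrt\rho\,\|A\|,\quad\hat a=\sqrt\rho\,\|\hat A\|,\quad u=a+\hat a.$$

Note that $\sqrt\rho\,\|B\|\le u$.

*Step 1: the fit on the features.* Comparing $\hat A$ with $A$ in (2) gives

$$\hat{\mathbb E}|BG|^2+9\hat a^2\le9a^2+2\big[\bar{\mathbb E}\langle e_Y,BG\rangle-\hat{\mathbb E}\langle AG,BG\rangle\big].$$

Since $G$ is a function of $(X,\tau)$, the bracket equals

$$(\bar{\mathbb E}-\mathbb E)\langle e_Y,BG\rangle+\mathbb E\langle\eta-A\tilde\eta,BG\rangle+\mathbb E\langle A(e_Z-G),BG\rangle+(\mathbb E-\hat{\mathbb E})\langle AG,BG\rangle.$$

The first two terms are at most $W\beta$ and $\alpha\beta$. By (9) with $V=G$, each of the last two is at most $a(\beta+u)$. The same inequality gives $\hat{\mathbb E}|BG|^2\ge\beta^2-u(\beta+u)$. Hence

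$$\beta^2+9\hat a^2\le9a^2+2(W+\alpha)\beta+(4a+u)(\beta+u).$$

By the arithmetic–geometric mean inequality,

$$2(W+\alpha)\beta\le\tfrac14\beta^2+4(W+\alpha)^2,$$

$$(4a+u)(\beta+u)\le\tfrac12\beta^2+18a^2+4u^2\le\tfrac12\beta^2+26a^2+8\hat a^2.$$

Therefore $\beta^2/4+\hat a^2\le35a^2+4(W+\alpha)^2$. With $\Gamma_0=\sqrt\rho+a+\alpha+W$, we obtain

$$\beta+\hat a\le C\Gamma_0,\qquad\mathbf E[\Gamma_0^2\mid\text{noisy sample}]\le4\Lambda.\tag{11}$$

*Step 2: from features to hypotheses.* Let $V$ be $e_{h(X)}$ or $e_{h(X)}-e_{h'(X)}$, where $h,h'\in\mathcal H_0$. Let $\|D\|\le1$ and $q=\sqrt{\mathbb E|DV|^2}$. Then

$$\begin{aligned}\mathbb E\langle\hat Ae_Z-e_Y,DV\rangle={}&\mathbb E\langle\hat A(e_Z-G),DV\rangle+\mathbb E\langle BG,DV\rangle\\&+\mathbb E\langle A(G-e_Z),DV\rangle+\mathbb E\langle A\tilde\eta-\eta,DV\rangle.\end{aligned}$$

Apply (9) to the first and third terms, and Cauchy–Schwarz to the other two. With (11), this gives

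$$|\mathbb E\langle\hat Ae_Z-e_Y,DV\rangle|\le u(q+\sqrt\rho)+(\beta+\alpha)q\le C(\Gamma_0q+\Gamma_0^2).\tag{12}$$

For $V=e_{h(X)}$ we have $q\le1$, and the maximum over $D$ of the left side of (12) is the left side of (4). For a general $h\in\mathcal H$, replacing $h$ by $h^\circ$ changes that quantity by at most $2(\|\hat A\|+1)\rho\le C\Gamma_0^2$.

For $V=e_{h(X)}-e_{h'(X)}$ and $D=I$, we have $q^2=2P(h\ne h')$. Inequality (9) also gives

$$|(\hat{\mathbb E}-\mathbb E)\langle\hat Ae_Z,V\rangle|\le\hat a(q+\sqrt\rho).$$

Adding this to (12) bounds the left side of (5) by $C(\Gamma_0q+\Gamma_0^2)$ on $\mathcal H_0$. To extend the bound to $\mathcal H$, use

$$\hat R(h)=\hat R(h^\circ),\qquad|R(h)-R(h^\circ)|\le\rho,\qquad P(h^\circ\ne h'^\circ)\le P(h\ne h')+2\rho.$$

Thus (4) and (5) hold when $\Gamma$ is a large constant multiple of $\Gamma_0$.

*Step 3: the excess risk.* Let $h\in\mathcal H$, and suppose $z=R(\hat h)-R(h)\ge0$. We have $\hat R(\hat h)\le\hat R(h)$ and $P(\hat h\ne h)\le2R(h)+z$. So (5) yields $z\le\Gamma\sqrt{2R(h)}+\Gamma\sqrt z+\Gamma^2$, and hence

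$$z\le2\Gamma\sqrt{2R(h)}+3\Gamma^2.$$

This is trivially true if $z<0$. Take the infimum over $h$ and then expectations. The exceptional event contributes at most $1/n\le\Lambda$, which proves (6). □

### B. Proof of the lower bound in Theorem 2

We apply Assouad's method [25] to two families of laws. Throughout, each clean example reveals all of $(X,Y,Z)$.

**Common construction.** Let $x_0,\dots,x_{d-1}$ be shattered, with label pairs $\{y_i,y_i'\}$. Each family specifies an integer $1\le r\le d-1$ and labels $p_i\ne y_i$ for $1\le i\le r$.

Put mass $1-L$ on $x_0$, with clean label $y_0$, and mass $L/r$ on each of $x_1,\dots,x_r$. For $\theta\in\{-1,1\}^r$ and $0<t\le1/20$, set

$$\eta_\theta(x_i)=\mu_i+\theta_it\,(e_{y_i}-e_{p_i}),\qquad\mu_i=\begin{cases}(2e_{y_i}+2e_{y_i'}+e_{p_i})/5,&p_i\ne y_i',\\ (e_{y_i}+e_{y_i'})/2,&p_i=y_i'.\end{cases}$$

The Bayes label at $x_i$ is $y_i$ if $\theta_i=1$, and $y_i'$ otherwise. Its probability exceeds that of every other label by at least $t$. By shattering, $\mathcal H$ contains a Bayes classifier, so $R^*\le3L/5$. Each point $x_i$ with $i\ge1$ at which the learner misses the Bayes label adds at least $tL/r$ to the excess risk.

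For each family we will find a number $S$ such that flipping one coordinate of $\theta$ changes the law of all the data by a Kullback–Leibler divergence of at most

$$160\,t^2LS/r.\tag{13}$$

Choose $t=\frac1{20}\min\{1,\sqrt{r/(LS)}\}$. Then (13) is at most $2/5$, so by Pinsker's inequality the total variation distance is below $1/2$. For uniform $\theta$, any learner therefore misses each Bayes label with probability at least $1/4$. It follows that

$$\mathcal E\ge\frac{tL}4=\frac1{80}\min\big\{L,\sqrt{Lr/S}\big\}.\tag{14}$$

To verify (13), we use the following consequence of $\mathrm{KL}\le\chi^2$:

(∗) If two laws differ only at two atoms, by $2t'$ at each, and these atoms have mass at least $1/20$, then their divergence is at most $160\,t'^2$.

**First family: the noisy data carry no information about $\theta$.** If $c\ge4$, let $r=\min\{d-1,\lfloor(c-1)/3\rfloor\}$. Choose distinct labels $p_1,\dots,p_r$ outside $\{y_0,y_1,y_1',\dots,y_r,y_r'\}$. If $c\le3$, let $r=1$, name the pair at $x_1$ so that $y_1'\ne y_0$, and take $p_1=y_1'$. In both cases $r\ge\min(c,d)/6$, and the clean label $p_i$ occurs only at $x_i$.

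Let $v_i\in\{1/5,1/2\}$ be the mass of $p_i$ under $\mu_i$. Let $Q_\theta$ be the identity, except that row $p_i$ is

$$q_ie_{p_i}^\top+(1-q_i)e_{y_i}^\top,\qquad q_i=\frac{v_i}{2(v_i-\theta_it)}\in\Big[\frac25,\frac23\Big].$$

Row $p_i$ of $Q_\theta^{-1}$ is $(e_{p_i}-(1-q_i)e_{y_i})^\top/q_i$, which has norm below 3. The other rows are basis vectors. Thus every law in the family lies in $\mathcal P(\kappa,L)$.

At $x_i$, the outcome $(Y,Z)=(p_i,p_i)$ has mass $v_i/2$. Only two outcomes depend on $\theta$:

- $(y_i,y_i)$ has mass $\langle\mu_i,e_{y_i}\rangle+\theta_it$;
- $(p_i,y_i)$ has mass $v_i/2-\theta_it$.

They have the same noisy label, so the law of $(X,Z)$ does not depend on $\theta$. Both masses are at least $1/20$. By (∗), the bound (13) holds with $S=m$.

**Second family: the transition matrix is fixed.** Divide the labels into blocks of two. If $c$ is odd, one label remains, and it is never flipped. Let $Q$ act on each block by

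$$\frac12\begin{pmatrix}1+1/\kappa&1-1/\kappa\\1-1/\kappa&1+1/\kappa\end{pmatrix}.$$

The rows of the inverse of this block have norm $\sqrt{(\kappa^2+1)/2}\le\kappa$. Let $r=d-1$. Name each shattering pair so that $y_i$ belongs to a block, and let $p_i$ be the other label of that block.

Flipping $\theta_i$ changes two clean-label probabilities at $x_i$ by $2t$, and both are at least $3/20$. Since $Q$ is fixed, observing $Z$ together with $Y$ adds no divergence. The two corresponding noisy-label probabilities change by $2t/\kappa$. They are convex combinations of the two clean probabilities, so they are also at least $3/20$. By (∗), the bound (13) holds with $S=m+n/\kappa^2$.

**Combining the families.** The two values of $r/S$ are at least $\min(c,d)/(6m)$ and $d/(2(m+n/\kappa^2))$. The larger is therefore at least $\Delta/8$. Since $80\sqrt8<230$, inequality (14) proves the lower bound. □
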